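\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\
Moving Detectors and a Phase Transition at the Propagation Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The front of a Poisson signal spreads over the plane with speed $\nu$ from an
unknown point. If the front is a jump and the intensities are of order $n$,
fixed detectors locate the source with mean square error of order $n^{-2}$. We
let the $k$ detectors move with speed at most $v$, steered by the
observations, and find the best possible accuracy. The signal has constant
known intensity and known emission time, and the source lies in a small fixed
disc. For $\nu/2\le v\le\nu$ the minimax mean square error is of order
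$(\nu-v)^2n^{-2}+n^{-k}$ if $k$ is even, or if $k\ge5$ and two detectors start
together. For three detectors it remains of order $n^{-2}$. For every $v>\nu$
an exponentially small error is attained with probability tending to one, even
by a single detector. As the disc shrinks, the best exponent tends to half the
capacity of the Poisson channel multiplied by the total time which the
detectors can spend on the front.
\end{abstract}

\textbf{Key words}: Poisson process, change-point problem, source
localization, sequential design, minimax risk, Poisson channel.

\section{Introduction}

How accurately can a source be located from the arrival of its Poisson signal?
For fixed detectors and intensities of order $n$, the mean square error
behaves as $n^{-\gamma}$, where $\gamma$ is determined by the front of the
signal. A smooth front gives $\gamma=1$ \cite{CK}, a cusp gives $1<\gamma<2$
\cite{CDK}, and Farinetto, Kutoyants and Top \cite{FKT} proved that a jump
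gives $\gamma=2$. Two sources are treated in \cite{CDFK}. These works find the
best estimator for a given network. But a fixed detector receives its useful
information about a jump during a time of order $1/n$, so it is natural to ask
what can be gained by choosing the observations as well.

We answer this question for detectors of bounded speed. The answer depends on
whether they can overtake the front. Slower detectors keep $\gamma=2$. At the
speed of the front, $k$ detectors can reach $\gamma=k$, under a geometric
condition when $k$ is odd and with the exception of $k=3$, the number used in
\cite{FKT}. Any higher speed makes the error exponentially small, and we find
the exact local exponent.

For a change-point which does not move, the benefit of sequential design is
classical. Noisy bisection converges exponentially, see Horstein \cite{H} and
Burnashev and Zigangirov \cite{BZ}. The underlying principle of posterior
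matching is developed by Shayevitz and Feder \cite{SF}, and Jedynak, Frazier
and Sznitman \cite{JFS} study noisy search, also on the plane, under entropy
loss. Lan, Banerjee and Michailidis \cite{LBM} gain powers of $n$ by sampling
in several stages. Lipor et al.\ \cite{L} take the distance travelled by the
sensor into account. The capacity of the Poisson channel is due to Kabanov
\cite{K} and Davis \cite{D}. We use these ideas, together with the reduction of
a noisy search to a short list \cite{BH,GP} and backtracking \cite{FRPU}.

Two features of the present model need new arguments. First, the change-point
runs away, and a detector which is not faster than the front can cross it only
once. Second, a detector on the front sees essentially one coordinate of the
source, and we have to prove that the capacities of detectors with arbitrary
bearings nevertheless add up.

\section{Statement of the problem}

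The source is at an unknown point $\vartheta\in\Theta\subset\mathbb R^2$ and
begins to emit at time $0$. The $j$-th detector, $j=1,\dots,k$, starts at a
known point $\vartheta_j$ and is at $D_j(t)$ at time $t\in[0,T]$. It records a
counting process $X_j$ with intensity
\begin{equation}\label{model}
n\lambda_0+n\lambda_1I_j(t),\qquad
I_j(t)=\mathbf 1\{\|D_j(t)-\vartheta\|\le\nu t\},
\end{equation}
where $\lambda_0,\lambda_1,\nu>0$ are known and $n\to\infty$. For detectors at
rest this is the constant intensity model of \cite{FKT}.

A \emph{procedure} consists of a steering rule and an estimator
$\bar\vartheta_n$. Both are measurable functions of the records and of an
independent random element $U$. The positions at time $t$ depend only on $U$
and on the records of all detectors before $t$. Whatever the records are,
\[
D_j(0)=\vartheta_j,\qquad \|D_j(t)-D_j(s)\|\le v|t-s|.
\]
The observations can be constructed, event by event, as
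\begin{equation}\label{thin}
X_j(t)=X^0_j(t)+\int_0^tI_j(s)\,{\rm d}X^1_j(s),
\end{equation}
where $X^0_j$, $X^1_j$ are independent Poisson processes of rates $n\lambda_0$,
$n\lambda_1$. The minimax risk is
\[
R_n(v)=\inf\ \sup_{\vartheta\in\Theta}
\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2,
\]
with the infimum taken over all procedures. There are three cases.

\medskip
\noindent$\bullet$ \textbf{Slow detectors, $v<\nu$.} The front passes each
detector at most once, with relative speed at least $\nu-v$. The time of the
passage can be measured with an error of order $1/n$, which corresponds to a
distance of order at least $(\nu-v)/n$.

\medskip
\noindent$\bullet$ \textbf{Critical speed, $v=\nu$.} There is still at most one
passage. However, a detector which flies away from the estimated source can
make this passage very slow, and so refine the result of the preceding
detectors.

\medskip
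\noindent$\bullet$ \textbf{Fast detectors, $v>\nu$.} A detector can stay on the
front and cross it repeatedly. Then \eqref{model} is a Poisson channel with
input $I_j(t)$ and with feedback.

\section{Main results}

Fix a point $\vartheta_0$ and put $\rho_j=\|\vartheta_j-\vartheta_0\|$,
$m_j=(\vartheta_j-\vartheta_0)/\rho_j$.

\medskip
\noindent Conditions $\mathcal M$:
\begin{description}
\item[$\mathcal M_1$.] \emph{$0<\rho_j<\nu T$ for all $j$.}
\item[$\mathcal M_2$.] \emph{$\Theta$ is the closed disc with center
$\vartheta_0$ and radius $\delta\in(0,\min_j\rho_j)$, which does not depend on
$n$.}
\item[$\mathcal M_3$.] \emph{Either $k$ is even, or $k\ge5$ and two detectors
have the same starting point.}
\end{description}

Let $\Lambda_0=\lambda_0$, $\Lambda_1=\lambda_0+\lambda_1$ and
\[
\Lambda_*=\frac1e\left(\frac{\Lambda_1^{\Lambda_1}}{\Lambda_0^{\Lambda_0}}
\right)^{1/\lambda_1},\qquad
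\mathcal C=\Lambda_*-\frac{\Lambda_0\Lambda_1}{\lambda_1}
\ln\frac{\Lambda_1}{\Lambda_0}.
\]
The number $\mathcal C$ is the capacity of the Poisson channel \cite{K,D}. We
use only the elementary facts that $\Lambda_0<\Lambda_*<\Lambda_1$ and
\begin{equation}\label{cap}
\Lambda_I\ln\frac{\Lambda_I}{\Lambda_*}-\Lambda_I+\Lambda_*=\mathcal C
\qquad\text{for both } I=0 \text{ and } I=1 .
\end{equation}
Finally, put
\[
t_j=\frac{\rho_j}{\nu+v},\qquad
\mathcal E=\frac{\mathcal C}{2}\sum_{j=1}^k(T-t_j).
\]
Here $t_j$ is the earliest time at which the $j$-th detector can meet a front
coming from $\vartheta_0$. We begin with the lower bounds.

\begin{theorem}\label{T1}
Let $\mathcal M_1$ and $\mathcal M_2$ hold.

\emph{(a)} There is $c>0$ such that for all large $n$ and all $v\in[0,\nu]$
\begin{equation}\label{low}
R_n(v)\ge c\left(\frac{(\nu-v)^2}{n^2}+\frac1{n^k}\right).
\end{equation}
If $k=3$, then also $R_n(v)\ge cn^{-2}$.

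\emph{(b)} If $v>\nu$, then for every $\varepsilon>0$ and every sequence of
procedures
\[
\inf_{\vartheta\in\Theta}\Pb_\vartheta\left(\|\bar\vartheta_n-\vartheta\|\le
e^{-n(\mathcal E+\varepsilon)}\right)\longrightarrow0 .
\]
\end{theorem}

The second theorem gives the matching procedures.

\begin{theorem}\label{T2}
Let $\mathcal M_1$ and $\mathcal M_2$ hold.

\emph{(a)} Let $k\ge2$ and let $\delta$ be sufficiently small. There is $C$
such that $R_n(v)\le Cn^{-2}$ for all large $n$ and all $v\in[\nu/2,\nu]$.
Under $\mathcal M_3$, for the same $n$ and $v$,
\begin{equation}\label{up}
R_n(v)\le C\left(\frac{(\nu-v)^2}{n^2}+\frac1{n^k}\right).
\end{equation}

\emph{(b)} Let $k\ge1$, $v>\nu$ and $\varepsilon>0$. If $\delta$ is
sufficiently small, depending on $v$ and $\varepsilon$, then there are $c>0$
and procedures such that for large $n$
\begin{equation}\label{exp}
\sup_{\vartheta\in\Theta}\Pb_\vartheta\left(\|\bar\vartheta_n-\vartheta\|>
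e^{-n(\mathcal E-\varepsilon)}\right)\le e^{-cn^{1/3}} .
\end{equation}
If $k\ge2$, then moreover $R_n(v)\le e^{-cn}$.
\end{theorem}

Thus $\mathcal E$ is the exact exponent of the error in probability. It is
local in the same sense as the bound in \cite{FKT}: first $n\to\infty$, then
$\delta\to0$. A large set $\Theta$ costs only a bounded amount of time.

\begin{corollary}\label{C1}
Let $v>\nu$, $k\ge1$, and let $\Theta$ be any bounded set with nonempty
interior. There is $T_1$ such that for all $T>T_1$ and $\varepsilon>0$ the
accuracy $\exp\{-n(\frac12k\,\mathcal C(T-T_1)-\varepsilon)\}$ can be attained
with probability tending to one uniformly on $\Theta$, whereas the accuracy
$\exp\{-n(\frac12k\,\mathcal CT+\varepsilon)\}$ cannot.
\end{corollary}

The proofs go as follows. For $v\le\nu$ we round the passage times to a grid,
which turns any procedure into a partition of $\Theta$. Counting its cells
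gives the term $n^{-k}$, and the shape of the cells gives the bound for $k=3$
(Lemmas \ref{L1}--\ref{L3}). The upper bound iterates a slow passage (Lemma
\ref{L4}). For $v>\nu$ the main step is Lemma \ref{L6}. It shows that posterior
matching with half-planes of prescribed directions divides the information
equally between the two coordinates.

\section{Proofs}

We choose the unit of length so that $\nu=1$. The area of a set $A$ is $|A|$.
Positive constants $c,C$ may change from line to line. They never depend on $n$
or $\vartheta$, and for $v\le1$ they do not depend on $v$. Constants which
multiply a power of $\delta$ do not depend on $\delta$. The number $n$ is
always large.

\subsection*{Lower bounds}

\begin{lemma}\label{L1}
For $v\le1$ inequality \eqref{low} holds.
\end{lemma}
\textbf{Proof.} Run a procedure twice with the same $U,X^0_j,X^1_j$, using in
\eqref{thin} two rules $I_j$ and $I'_j$ which are determined by the past of the
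paths. The records coincide unless some $X^1_j$ jumps at a time when the two
rules, evaluated along the paths of the first run, disagree. This has
probability at most
\begin{equation}\label{couple}
n\lambda_1\,\Ex\sum_j\int_0^T|I_j(t)-I'_j(t)|\,{\rm d}t .
\end{equation}

The function $\|D_j(t)-\vartheta\|-t$ decreases at rate at least $1-v$. Hence
for $v<1$ the rules corresponding to two sources $\vartheta,\vartheta'$
disagree during a time at most $\|\vartheta-\vartheta'\|/(1-v)$. If
$\|\vartheta-\vartheta'\|=(1-v)/(2kn\lambda_1)$, the two estimates coincide
with probability at least $1/2$. Therefore
$R_n(v)\ge\|\vartheta-\vartheta'\|^2/8$, which is the first term in
\eqref{low}.

For $v\le1$ the discs $B_j(t)$ with centers $D_j(t)$ and radii $t$ increase
with $t$. Let $h=T/\lceil4kn\lambda_1T\rceil$. Define the \emph{delayed
experiment} by $I'_j(t)=I_j(ih)$ for $ih<t\le(i+1)h$. By \eqref{couple} it
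differs from the true one with probability at most $1/4$. The \emph{index} of
the $j$-th detector is the first $i$ with $\vartheta\in B_j(ih)$, or $\infty$
if there is none.

Freeze $U$ and all $X^0_j,X^1_j$. The delayed records are then determined by
the $k$ indices. So $\Theta$ splits into at most $(Cn)^k$ \emph{cells}, on each
of which the indices, and therefore the estimator, are constant. Let $G_r$ be
the set of $\vartheta$ for which the error is at most $r$. By Fubini's theorem
and the coupling,
\begin{equation}\label{fub}
|G_r|\le|\Theta|/2\ \text{ for all frozen values}\quad\Longrightarrow\quad
\sup_\vartheta\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2\ge r^2/4 .
\end{equation}
Since $|G_r|\le\pi r^2(Cn)^k$, we can take $r=cn^{-k/2}$. \hfill$\square$

\medskip
The case $k=3$ rests on the following property of increasing discs.

\begin{lemma}\label{L2}
Let $r_0>0$ be fixed, $r\ge r_0$, $r+Mh\le T$ and $0<\epsilon<1/2$. Let
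$P,Q_1,\dots,Q_M$ be points with $\|Q_{l+1}-Q_l\|\le h$. For small $h$, the set
of $x$ such that
\[
r-2h\le\|x-P\|\le r\quad\text{and}\quad
\bigl|\,\|x-Q_l\|-r-lh\,\bigr|\le\epsilon h\ \text{ for some } l
\]
has area at most $C\epsilon^{1/4}h$, where $C$ depends only on $r_0$ and $T$.
\end{lemma}
\textbf{Proof.} Put $\eta=\epsilon^{1/4}$. It suffices to show that this set has
length at most $C\eta$ on each circle $\|x-P\|=\rho$ with $\rho\in[r-2h,r]$. On
such a circle consider
\[
E_l^+=\{\|x-Q_l\|\ge r+lh-\epsilon h\},\qquad
E_l^-=\{\|x-Q_l\|\le r+lh+\epsilon h\},
\]
and $F_l=E_l^+\cap E_l^-$. The sets $E^+_l$ decrease and the sets $E^-_l$
increase with $l$. Let $d_l=\|Q_l-P\|$. We consider only nonempty $F_l$, for
which $lh/2\le d_l\le C$. If $\theta\in[0,\pi]$ is the angle between $x-P$ and
$P-Q_l$, then
\begin{equation}\label{cos}
\|x-Q_l\|^2=\rho^2+d_l^2+2\rho d_l\cos\theta .
\end{equation}
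Thus on $F_l$ the value of $\cos\theta$ varies by at most
$C\epsilon h/d_l\le C\epsilon$.

If $F_l$ contains a point with $\theta<\eta$, then $E^+_l$ has length at most
$C\eta$. The first such $E_l^+$ contains all $F_l$ of this kind. In the same
way, all $F_l$ containing a point with $\theta>\pi-\eta$ lie in one set $E_l^-$
of length at most $C\eta$.

Each remaining $F_l$ has length at most $C\epsilon h/(\eta d_l)$. Let $l_0$ be
the largest remaining index and $x\in F_{l_0}$. Since $\theta\ge\eta$, equality
\eqref{cos} gives
\[
d_{l_0}-(l_0-1)h\ \ge\ \rho+d_{l_0}-\|x-Q_{l_0}\|\ \ge\ c\eta^2d_{l_0}\ \ge\
c\eta^2l_0h .
\]
For $1\le l\le l_0$ the left side is a lower bound for $d_l$. So the remaining
sets have total length at most $C\epsilon/\eta^3=C\eta$. \hfill$\square$

\begin{lemma}\label{L3}
For $k=3$ and $v\le1$ we have $R_n(v)\ge cn^{-2}$.
\end{lemma}
\textbf{Proof.} We work in the frozen delayed experiment. Up to the smallest
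index the detectors follow the \emph{initial} paths, generated when no signal
is ever switched on. If the smallest index $i$ is finite and belongs to the
detector $j$ alone, then up to the second index they follow the
\emph{$(i,j)$-paths}, generated when only the signal of $j$ is switched on, at
time $ih$.

Fix $\epsilon\le1/5$. Call $\vartheta$ \emph{good} if it is farther than
$\epsilon h$ from
\begin{itemize}
\item the boundary of $\Theta$ and all circles $\partial B_j(ih)$ of the
initial paths;
\item all circles $\partial B_{j'}(i'h)$ with $j'\ne j$, $i'>i$ of its own
$(i,j)$-paths, when these are defined.
\end{itemize}
The first condition removes an area at most $C\epsilon$. For given $(i,j)$ the
point $\vartheta$ lies in $B_j(ih)\setminus B_j(ih-h)$. This set is contained
in the annulus of Lemma \ref{L2} with $P=D_j(ih)$ and
$r=ih\ge(\rho_j-\delta)/2$. There are at most $C/h$ pairs $(i,j)$. Hence the
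points which are not good have area at most $C\epsilon^{1/4}$.

Every cell has the form $V=W\cap A$. Here $W$ consists of the points with a
given history of the indicators up to the second smallest index inclusive, and
$A$ specifies the last index. The set $A$ is the plane, or the exterior of a
disc, or a difference $B'\setminus B$ of discs with radii $t+h$ and $t\ge c$
whose centers are at most $h$ apart. By construction, $W$ contains the
$\epsilon h$-neighborhood of each of its good points.

Let $G$ be the set of good points of $V\cap G_r$. Its diameter is at most $2r$.
We claim that
\begin{equation}\label{slide}
|G|\le C\,\frac r{\epsilon h}\,|V| .
\end{equation}
Let $A=B'\setminus B$. Take polar coordinates about the center of $B$, with the
angle $\theta$ measured from the direction of the center of $B'$. A point of
$A$ with $|\theta|\ge\pi/2$ stays in $A$ when rotated towards $\theta=0$. A ray
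with $|\theta|<\pi/2$ meets $A$ in a segment of length at least
$\sqrt{t^2+2th}-t\ge h/2$. So a point of this segment can be moved by $h/5$
inside $A$, either outwards or inwards.

Thus $G$ splits into four parts, each of which stays in $V$ under one of these
four motions for all displacements up to $\epsilon h$. The motions change areas
by bounded factors. Displacements by multiples of $Cr$ therefore produce at
least $c\epsilon h/r$ disjoint images of each part inside $V$, and
\eqref{slide} follows. For the other two forms of $A$ use the outward motion or
a translation.

Summing over the cells we get
$|G_r|\le C\epsilon^{1/4}+Cr|\Theta|/(\epsilon h)$. Choose first $\epsilon$ and
then $r/h$ small, and apply \eqref{fub}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} Part (a) consists of Lemmas
\ref{L1} and \ref{L3}. In part (b) we may decrease $\delta$, so let
$\mathcal Ck\delta\le\varepsilon/2$. We have $I_j(t)=0$ for
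$t<t'_j=(\rho_j-\delta)/(1+v)$. Under a measure $\Qb$ let the $X_j$ be
independent Poisson processes, independent of $U$, with intensity $n\Lambda_0$
before $t_j'$ and $n\Lambda_*$ afterwards. The likelihood formula for point
processes with predictable intensities \cite{B} gives
\[
\ln\frac{{\rm d}\Pb_\vartheta}{{\rm d}\Qb}=\sum_j\int_{t'_j}^T
\left[\ln\frac{\Lambda_{I_j(t)}}{\Lambda_*}\,{\rm d}X_j(t)
-n\bigl(\Lambda_{I_j(t)}-\Lambda_*\bigr){\rm d}t\right].
\]
By \eqref{cap}, under $\Pb_\vartheta$ this equals $n\mathcal C\sum_j(T-t'_j)$
plus a centered martingale term of variance at most $Cn$. Hence it exceeds
$n(2\mathcal E+\varepsilon)$ with probability $O(1/n)$, and
\[
\Pb_\vartheta(\|\bar\vartheta_n-\vartheta\|\le r)\le O(1/n)+
e^{n(2\mathcal E+\varepsilon)}\,\Qb(\|\bar\vartheta_n-\vartheta\|\le r).
\]
The measure $\Qb$ does not depend on $\vartheta$, so the average of the last
probability over $\Theta$ is at most $r^2/\delta^2$. It remains to take
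$r=e^{-n(\mathcal E+\varepsilon)}$. \hfill$\square$

\subsection*{Upper bound for $v\le1$}

We write $Y=O_*(a)$ if every moment of $|Y|/a$ is bounded uniformly in $n$, $v$
and $\vartheta$. Such relations can be added and multiplied.

Suppose that on some interval a Poisson process $X$ has intensity $n\Lambda_0$
before $\tau$ and $n\Lambda_1$ after $\tau$. Let $\hat\tau$ minimize
$X(t-)-n(\lambda_0+\lambda_1/2)t$ on this interval. On each side of $\tau$ this
process has independent increments and drifts upwards as we move away from
$\tau$. The exponential maximal inequality gives
$\Pb(n|\hat\tau-\tau|>x)\le2e^{-cx}$, so that
\begin{equation}\label{cp}
\hat\tau-\tau=O_*(1/n).
\end{equation}

\begin{lemma}\label{L4}
Fix $t_0,\Delta>0$ and let $\delta$ be small. Let $e$ be a unit vector, and let
$z$ be a point with $\|z-\vartheta_0\|\le3\delta$ which is known at time
$t'\ge t_0$. Put $u=\vartheta-z$, $\xi=\langle e,u\rangle$ and suppose that
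\[
|\xi|+\|u\|^2=O_*(w),\qquad \max(1-v,n^{-k})\le w\le1 .
\]
A detector located at $z+(t'+5\delta)e$ at time $t'$ can produce by time
$t'+\Delta$
\begin{itemize}
\item a circle at distance $O_*(w/n)$ from $\vartheta$, with center $z+se$,
$s\ge t_0/2$;
\item an estimator of $\xi$ with error at most $O_*(w/n)+C\|u\|^2$.
\end{itemize}
\end{lemma}
\textbf{Proof.} Let $D(t)=z+(t+g(t))e$, where $g(t')=5\delta$ and
\[
\dot g=-\min\bigl(1,\ A(w+g^2/w)\bigr),\qquad A=1+2\pi/\Delta .
\]
The speed $1+\dot g$ lies in $[0,1-w]\subset[0,v]$. We stop when $g=-5\delta$,
which takes a time at most $10\delta+\pi/A\le\Delta$. We have
\[
f(t):=\|D(t)-\vartheta\|-t=g(t)-\xi+q(t),\qquad
q=\sqrt{y^2+\|u\|^2-\xi^2}-y,
\]
where $y=t+g-\xi\ge t_0/2$. Hence $|q|+|\dot q|\le C\|u\|^2$.

Since $\|u\|\le4\delta$, the decreasing function $f$ has exactly one zero
$\tau$ during the flight. Given the past at time $t'$, the flight is
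deterministic. So \eqref{cp} provides $\hat\tau$ with
$\zeta=n|\hat\tau-\tau|=O_*(1)$. Also $M=1+|g(\tau)|/w=O_*(1)$.

As long as $|g|\le2Mw$ we have $|\dot g|\le5AM^2w$. Therefore on the event
$8AM\zeta\le n$ the bound $|g|\le2Mw$ persists between $\tau$ and $\hat\tau$,
and
\[
|g(\hat\tau)-g(\tau)|\le5AM^2\zeta\,w/n .
\]
The complementary event has probability smaller than any power of $1/n$, and
$g$ is bounded. Thus $g(\hat\tau)-g(\tau)=O_*(w/n)$ and
$f(\hat\tau)=O_*(w/n)$. Take the circle with center $D(\hat\tau)$ and radius
$\hat\tau$, and the estimator $g(\hat\tau)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(a).} Choose unit vectors $e_j$ with
$\|e_j-m_j\|\le1/10$, no two of them parallel. We make one exception: if $k$ is
odd and $\mathcal M_3$ holds, the detectors with a common starting point get
the numbers $k-2$, $k-1$, and $e_{k-2}=e_{k-1}$.

Consider two circles whose centers are at distance at least $c$ from
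$\vartheta_0$, in directions close to two non-parallel vectors $e_i,e_j$. For
small $\delta$ the gradients of the distances to these centers are close to
$-e_i,-e_j$ throughout $\Theta$. So the pair of distances is a bi-Lipschitz map
on $\Theta$. Consequently, if both circles are at distance $O_*(a)$ from
$\vartheta$, then a point of $\Theta$ minimizing the sum of the distances to
the circles has error $O_*(a)$. We call this \emph{combining} the circles.

\emph{The first two detectors.} Fix $t_0\in(\max_j\rho_j,T)$. Detectors 1 and 2
go to $\vartheta_0+\rho_je_j$, where they arrive before the front, and wait. By
\eqref{cp} and combining, at time $t_0$ we have an estimator with error
$O_*(1/n)$. This proves $R_n(v)\le Cn^{-2}$. It also proves \eqref{up} if $k=2$
or $1-v\ge\delta$. From now on let $k\ge4$ and $1-v<\delta$.

\emph{The schedule.} Put $\Delta=(T-t_0)/(2k)$ and
$b=\min(\Delta,\min_j\rho_j/2)$. Each detector $j\ge3$ can be at
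$\vartheta_0+(t_0+b)e_j$ at time $t_0$, because the distance to this point is
at most $t_0-0.4\rho_j\le vt_0$. It then flies in the direction $e_j$ with
speed $v$ until its turn. The turns are successive intervals $[t,t+2\Delta]$ in
$[t_0,T]$.

At the beginning of its turn the detector is within $C\delta$ of
$\vartheta_0+(t+b)e_j$. If $\|z-\vartheta_0\|\le3\delta$ and
$\|e-e_j\|\le n^{-1/2}$, then the point $z+(t+\Delta+5\delta)e$ is at distance
at most $\Delta-b+C\delta+o(1)\le v\Delta$. So the detector can reach this
point and apply Lemma \ref{L4}, with $z$ computed from the preceding turns.

\emph{Even $k$.} Let $\omega=\max(1-v,n^{1-k/2})$. We need an estimator with
error $O_*(\omega/n)$. If the current estimator $z\in\Theta$ has error
$O_*(a)$, the next two detectors apply Lemma \ref{L4} with $e=e_j$ and
$w=\max(a,\omega)$. Combining their circles gives error $O_*(w/n)$. By
induction, after $2i$ detectors we have $a=\max(n^{-i},\omega/n)$. For $2i=k$
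this is $\omega/n$.

\emph{Odd $k$.} After $k-3$ detectors we have $a\le\min(\omega\sqrt n,1/n)$. If
$a\le\omega$, the last two detectors finish as above. Otherwise we make three
steps.

Detector $k-2$ applies Lemma \ref{L4} with $e=e_{k-2}$ and $w=a$. As
$a^2\le a/n$, it estimates $\langle e,u\rangle$ with error $O_*(a/n)$. We
truncate this estimate to $[-2\delta,2\delta]$ and shift $z$ along $e$ by the
result. Now $u=O_*(a)$ and $\langle e,u\rangle=O_*(a/n)$.

Let $e'$ be $e$ rotated through the angle $n^{-1/2}$. Then
$|\langle e',u\rangle|+\|u\|^2=O_*(a/\sqrt n)=O_*(\omega)$. Detector $k-1$
applies Lemma \ref{L4} with $e'$ and $w=\omega$. It produces a circle at
distance $O_*(\omega/n)$ from $\vartheta$, and it estimates
$\langle e',u\rangle$ with error $O_*(a/n)$. The two projections determine $u$
with error $O_*(a/\sqrt n)$. After projection onto $\Theta$ we have a new $z$
with error $O_*(\omega)$.

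Detector $k$ now applies Lemma \ref{L4} with $e_k$ and $w=\omega$. Combining
the last two circles gives error $O_*(\omega/n)$. \hfill$\square$

\subsection*{Upper bound for $v>1$}

We say that a detector \emph{holds the query} $(z,e)$, where $\|e\|=1$, while
it follows the path $D(t)=z+te$. Flying towards $\vartheta_0$ at full speed,
the $j$-th detector reaches the query $(\vartheta_0,m_j)$ exactly at time
$t_j$. With $u=\vartheta-z$, the inequality $\|D(t)-\vartheta\|\le t$ reads
$2t\langle e,u\rangle\ge\|u\|^2$. Hence for $t\ge\min_jt_j$
\begin{equation}\label{query}
I(t)=\mathbf 1\{\langle e,u\rangle>0\}\qquad\text{whenever}\quad
|\langle e,u\rangle|>C\|u\|^2 .
\end{equation}
Interpolating $z$ and $e$ linearly, the detector can pass from $(z,e)$ to
$(z',e')$ in time
\begin{equation}\label{move}
\bigl(\|z-z'\|+T\|e-e'\|\bigr)/(v-1).
\end{equation}
In a \emph{comparison} of length $s$ we hold a query for time $s$, and answer
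``yes'' if the count exceeds $ns(\lambda_0+\lambda_1/2)$. When \eqref{query}
applies, this gives the sign of $\langle e,u\rangle$ with error probability at
most $e^{-cns}$.

\begin{lemma}\label{L5}
Let $\|\vartheta-z\|\le r$, $\xi=\langle e,\vartheta-z\rangle$ and
$\eta\ge C_0r^2$, where $C_0$ is a large constant. Suppose that a given list of
$M\ge2$ numbers in $[-2r,2r]$ meets $[\xi-3\eta,\xi-\eta]$. Then a detector
holding $(z,e)$ can estimate $\xi$ within $3\eta$ in time
$C(r+n^{-2/3})\ln M$, with failure probability at most $Ce^{-cn^{1/3}}\ln M$.
\end{lemma}
\textbf{Proof.} Add $-2r$ and $2r$ to the list, with the answers ``yes'' and
``no''. Bisect the list by comparisons of length $n^{-2/3}$ at the queries
$(z+ye,e)$. This yields neighbors $y<y'$ with the answers ``yes'' and ``no''.
If no comparison covered by \eqref{query} fails, then $y<\xi+\eta$ and
$y'>\xi-\eta$. The second inequality and the assumption on the list give
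$y\ge\xi-3\eta$. \hfill$\square$

\medskip
Put $L=\sqrt n$ and $p_I=1-e^{-\Lambda_I/n}$. We next study an ideal experiment
with a point $x$ uniformly distributed on the unit square $S$. We are given a
fixed number $K\ge2$ of unit vectors $e_1,\dots,e_K$ with
$|\sin\angle(e_i,e_{i'})|\ge n^{-3}$ for $i\ne i'$. In each round we choose
$K$ half-planes $H_i$ with inner normals $e_i$. We then receive conditionally
independent answers $Y_i\in\{0,1\}$, where $Y_i=1$ with probability $p_1$ if
$x\in H_i$ and with probability $p_0$ otherwise.

\begin{lemma}\label{L6}
For every $\beta\in(0,1)$ there is a rule with $N=2nL/(K\mathcal C)+O(1)$
rounds, whose boundary lines all meet $S$, such that the following holds with
probability at least $1-e^{-cL}$. Two lines of different directions pass within
$e^{-(1-\beta)L}$ of $x$, and no line passes within $e^{-(1+\beta)L}$ of $x$.
\end{lemma}
\textbf{Proof.} Let $q=(\Lambda_*-\Lambda_0)/\lambda_1$ and
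$\bar p=qp_1+(1-q)p_0$. We keep a positive weight $f$ on $S$, initially
$f=1$. At the start of a round we choose each $H_i$ so that it contains the
fraction $q$ of the total weight $Z=\int_Sf$. The answer $Y_i$ multiplies
$f(y)$ by the ratio of its probability for the position $y$ to its probability
under the Bernoulli law with parameter $\bar p$. This ratio equals
\[
1+\alpha_i\bigl(\mathbf 1_{H_i}(y)-q\bigr),\qquad
\alpha_i=\frac{(p_1-p_0)(Y_i-\bar p)}{\bar p(1-\bar p)} .
\]
Fix a large integer $J$ and put $\gamma=J^{-2}$, $s=2L/(KJ)$. Take $N$
divisible by $J$ and divide the rounds into $J$ equal epochs. An event is
called \emph{likely} if it fails with probability at most $e^{-cL}$.

\emph{Step 1: the weights.} By the choice of the half-planes, the terms linear
in the $\alpha_i$ cancel in the new value of $Z$. So one round multiplies $Z$
by at most $1+C\sum_{i<i'}|\alpha_i\alpha_{i'}|$. Given $x$ and the past, the
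$\alpha_i$ are independent and bounded, and $\Ex|\alpha_i|\le C/n$. Hence
$\Ex Z\le(1+C/n^2)^N\le C$, and at the end the event $Z\le e^{\gamma L/2}$ is
likely.

Let $\Sigma_{i,l}$ be the sum of the logarithms of the factors at the true
point $x$, over the answers of direction $i$ in epoch $l$. The summands are
bounded and have conditional variances at most $C/n$. By \eqref{cap} their
conditional means are $\mathcal C/n+O(n^{-2})$, on whichever side of the line
$x$ lies. A centered martingale with increments bounded by $b$ and total
conditional variance at most $\sigma^2$ exceeds $y$ with probability at most
$\exp\{-y^2/(2\sigma^2+2by)\}$ \cite{F}. Therefore the event
\[
\Omega=\bigl\{|\Sigma_{i,l}-s|\le\gamma L/(2KJ)\ \text{ for all } i,l\bigr\}
\]
is likely.

For a set $\mathcal I$ of pairs $(i,l)$, let $\Qb$ be the law obtained by
replacing the corresponding answers with independent Bernoulli variables of
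parameter $\bar p$. Then
${\rm d}\Pb/{\rm d}\Qb=\exp\sum_{\mathcal I}\Sigma_{i,l}$, so for any event $E$
\begin{equation}\label{chg}
\Pb(E\cap\Omega)\le e^{|\mathcal I|s+\gamma L/2}\,\Qb(E).
\end{equation}

\emph{Step 2: total progress.} Let $d_{i,l}$ be the distance from $x$ to the
union of $\partial S$ and the lines of direction $i$ used in the first $l$
epochs. Let $a_l\ge b_l$ be the two largest of the $K$ numbers $-\ln d_{i,l}$.
We have $a_0=b_0$, and the event $a_0\le\gamma L$ is likely.

Let $i$ be the direction attaining $a_J$. Consider the rectangle with center
$x$, with side $e^{-a_J}$ along $e_i$ and side $e^{-b_J}$ across it. It lies in
$S$ and meets no line, so the final weight is constant on it. Thus
$Z\ge f(x)e^{-a_J-b_J}$, and by Step 1 it is likely that
\begin{equation}\label{A}
a_J+b_J\ge2L-\gamma L .
\end{equation}
It remains to show that this progress is not concentrated in one direction.

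\emph{Step 3: two directions cannot both be ahead.} Let $\mathcal I$ contain
all pairs of the first $l$ epochs. Under $\Qb$ the lines of these epochs are
independent of $x$. So two of them with different directions pass within $r$ of
$x$ with probability at most $4(KN)^2n^3r^2$. Take $r=e^{-Kls/2-\gamma L}$. By
\eqref{chg} it is likely that
\begin{equation}\label{B}
b_l\le Kls/2+\gamma L,\qquad l=1,\dots,J .
\end{equation}

\emph{Step 4: a direction which is ahead advances slowly.} Let
$\mathcal I=\{(i,l)\}$ and condition on all answers of the first $l$ epochs.
The lines of these epochs, other than those of the pair $(i,l)$, cut $S$ into
convex polygons $V$. Under $\Qb$ the conditional density of $x$ is constant on
each $V$. For any line $\ell$ and any $\theta>0$,
\[
\bigl|\{y\in V:\ {\rm dist}(y,\ell)\le\theta\,{\rm dist}(y,\partial V)\}\bigr|
\le\theta|V| .
\]
Indeed, on a chord of length $\lambda$ perpendicular to $\ell$ we have
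${\rm dist}(y,\partial V)\le\lambda/2$, so the set occupies a length at most
$\theta\lambda$.

Take $\theta=e^{-s-\gamma L}$, sum over the at most $N$ lines of the pair
$(i,l)$, and use \eqref{chg}. We find that it is likely that
\[
d_{i,l}\ge\theta\,\min\bigl(d_{i,l-1},\ \min_{i'\ne i}d_{i',l}\bigr)
\qquad\text{for all } i,l .
\]
For the direction attaining $a_l$ this gives
\begin{equation}\label{Cc}
a_l\le\max(a_{l-1},b_l)+s+\gamma L .
\end{equation}

\emph{Step 5: conclusion.} Let $l$ be the last epoch with $b_l\ge a_{l-1}$. It
exists, since $b_1\ge b_0=a_0$. By \eqref{Cc}, \eqref{B} and $K\ge2$,
\[
a_J\le b_l+(J-l+1)(s+\gamma L)\le\frac{KJs}2+s+(J+1)\gamma L
\le\Bigl(1+\frac3J\Bigr)L .
\]
Now \eqref{A} gives $b_J\ge(1-4/J)L$. Take $J$ so large that $4/J<\beta$ and
$\gamma<1-\beta$. Since $a_0\le\gamma L$, the distances $e^{-a_J}$ and
$e^{-b_J}$ are attained on lines and not on $\partial S$. \hfill$\square$

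\medskip
\noindent\textbf{Proof of \eqref{exp}.} We keep an estimator $z$ and a
deterministic radius $r$ such that $\|\vartheta-z\|\le r$ unless a failure has
occurred. Initially $z=\vartheta_0$ and $r=\delta$. Every new estimator is
projected onto the previous disc. Thus the bounds on travel times below hold
even after a failure.

\emph{Initial stage.} The first detector to reach its query applies Lemma
\ref{L5} to a grid with step $\eta=C_0r^2$, for two directions making the angle
$\sqrt r$. The new error is at most $Cr^{3/2}\le r^{4/3}$. We repeat this until
$r\le e^{-3L}$. Over all repetitions, $\sum\ln(1/r)\le CL$ and
$\sum\sqrt r\le C\sqrt\delta$. By \eqref{move} the stage lasts at most
$C\sqrt\delta+CLn^{-2/3}=C\sqrt\delta+o(1)$.

All later values of $z$ are within $Ce^{-3L}$ of the present one. Each detector
passes to the query $(z,m_j)$ as soon as it can, and is then called
\emph{active}. This happens by time $t_j+C\sqrt\delta+o(1)$.

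\emph{One block.} Suppose that $k'$ detectors are active. Give the $j$-th of
them two directions, obtained by rotating $m_j$ through $4jn^{-3}$ and
$(4j+2)n^{-3}$. These $K=2k'$ directions satisfy the assumption of Lemma
\ref{L6}. Let $z'$ be uniform on $z+[-r,r]^2$, and identify $z'+[-2r,2r]^2$
with $S$ by a translation and a dilation. The image $x$ of $\vartheta$ has a
density at most $4$ on $S$.

We run the rule of Lemma \ref{L6}. A half-plane is represented by a query whose
point lies on the boundary line inside the square. The query is held for time
$n^{-2}$, and the answer is $1$ if an event is registered. By \eqref{move} a
round takes time $2n^{-2}+O(n^{-3})$. By \eqref{query} this experiment
coincides with the ideal one until some line passes within $Cr\le Ce^{-3L}$ of
$x$. Lemma \ref{L6} excludes such a line, so its conclusion holds with
probability at least $1-4e^{-cL}$.

Consequently, one of the at most $(KN)^2$ intersection points $P$ of the lines
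is within $\eta=Cn^3e^{-(1-\beta)L}r$ of $\vartheta$. For each of the two
directions $e$ of one detector, apply Lemma \ref{L5} to those numbers
$\langle e,P-z\rangle-2\eta$ which lie in $[-2r,2r]$. This takes time
$O(n^{-2/3}\ln n)=o(L/n)$ and gives a new estimator with error at most
$Cn^3\eta$. Thus a block lasts
\[
\frac{2L}{nk'\mathcal C}\,(1+o(1))
\]
and increases $\ln(1/r)$ by $(1-\beta-o(1))L$.

\emph{All blocks.} We repeat the blocks until time $T$ and obtain
\[
\ln\frac1r\ge(1-\beta-o(1))\,\frac{n\mathcal C}2
\sum_j\bigl(T-t_j-C\sqrt\delta\bigr).
\]
For small $\beta$ and $\delta$ this exceeds $n(\mathcal E-\varepsilon)$. There
are $O(\sqrt n)$ blocks and at most $n$ comparisons. So the total failure
probability is at most $e^{-cn^{1/3}}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of the bound $R_n(v)\le e^{-cn}$ for $k\ge2$.} Bring two
detectors to queries $(\vartheta_0,e_1)$, $(\vartheta_0,e_2)$ with fixed
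non-parallel directions, so that a fixed time $\Delta>0$ remains. Put
$|u|_*=\max_{j=1,2}|\langle e_j,u\rangle|$. The state is a pair $(z,r)$,
initially $(\vartheta_0,1/n)$, and $u=\vartheta-z$.

In one step, each detector makes comparisons at the queries $(z+ye_j,e_j)$ for
the 101 multiples $y$ of $r/50$ in $[-r,r]$. Let $y_j$ be the largest $y$ with
the answer ``yes'', or $-r$ if there is none. We move $z$ so that
$\langle e_j,z\rangle$ increases by $y_j$. If $|y_1|,|y_2|<r$, we halve $r$.
Otherwise we replace it by $\min(2r,1/n)$.

We give each step the time $A/n$, where $A$ is a large constant, so there are
$M=\lfloor n\Delta/A\rfloor$ steps. We always have $|u|_*\le\delta+\Delta/A$,
which is small. Hence \eqref{query} applies to all $y$ farther than
$(|u|_*+r)/100$ from $\langle e_j,u\rangle$. Call a step \emph{correct} if all
these comparisons are right. Given the past, this has probability at least
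$0.99$. In a correct step, $y_j$ is the projection onto $[-r,r]$ of a number
within $(|u|_*+3r)/100$ of $\langle e_j,u\rangle$.

Consider the function
\[
\Phi=\ln r+2\ln^+(4|u|_*/r)+n|u|_*\ \ge\ \ln|u|_* .
\]
Any step increases $\Phi$ by at most $7$. A correct step decreases it by at
least $1/2$, as the following two cases show.
\begin{itemize}
\item If $r$ is halved, then $|u|_*\le2r$ before the step and $|u|_*\le r/20$
after it. The new value of $\Phi$ is at most $\ln r-\ln2+1/20$.
\item Otherwise $|u|_*\ge0.9r$, and $|u|_*$ decreases by at least $r/2$. If
$r=1/n$, the last term of $\Phi$ decreases by at least $1/2$. If $r$ is
doubled, the sum of the first two terms decreases by at least $\ln2$.
\end{itemize}
With probability at least $1-e^{-cM}$, at most $M/50$ steps are incorrect. Then
the final value satisfies $\Phi\le C\delta n-0.35M\le-M/4$ for small $\delta$.
The projection of the final $z$ onto $\Theta$ therefore has mean square error
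at most $e^{-cn}$. This completes the proof of Theorem \ref{T2}.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}.} The negative statement follows
from the proof of Theorem \ref{T1}(b) with $t'_j=0$, applied to a disc inside
$\Theta$.

Since $v>1$, the first detector can reach any sufficiently distant point before
all possible fronts and wait there until they have passed. Let it do so at
three non-collinear points in succession. Differences of the squared distances
to these points are affine functions of $\vartheta$. So by \eqref{cp} we have,
at a fixed time, a bounded estimator $z$ which is uniformly consistent. All
detectors can reach queries with the point $z$ by a time $T_1$ which does not
depend on $T$. Now apply the proof of \eqref{exp} with $\vartheta_0=z$,
$t_j=T_1$ and $\delta$ small. \hfill$\square$

\section{Discussions}

The exponent $\mathcal E$ does not tend to zero as $v\downarrow\nu$, so the
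transition is discontinuous. Once the source is known approximately, the
necessary manoeuvres are so small that any excess of speed is enough. For the
network simulated in \cite{FKT} ($k=3$, $\lambda_0=1$, $\lambda_1=2$, $\nu=1$,
$\rho_j=8.5$, $T=10$) we have $\mathcal C\approx0.264$. The local risk is of
order $n^{-2}$ for every $v\le1$, while $\mathcal E>2.27$ for every $v>1$.

Speeds $v\ge\nu$ make sense for slow fronts, or when the moving object is the
point observed by a scanning instrument. The model assumes an ideal jump,
unlimited acceleration and immediate communication between the detectors. The
lower bounds remain valid under any further restriction on the steering. The
upper bounds describe the ideal model, and in practice the width of the front
will limit the accuracy.

Two questions are left open. For odd $k\ge5$ without $\mathcal M_3$, our
theorems place $R_n(\nu)$ between $cn^{-k}$ and $Cn^{-(k-1)}$. We expect the
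second order to be correct when no two detectors can reach parallel bearings.
For $v>\nu$ and $k\ge2$, the theorems show that $-\ln R_n(v)$ is of order $n$.
The exact constant is found for the error in probability only, since the mean
square error also depends on the probabilities of large deviations.

\end{document}
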